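\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Soft}{Soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Finite-Length Convergence of Forward-Reflected-Backward Splitting\\ from a Single Weak Minty Solution}
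\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suzuki and Slavakis applied forward-reflected-backward splitting (FRBS) to the sum of a hypomonotone operator and a monotone $L$-Lipschitz operator, a model for non-convex sparse reinforcement learning (RL). Their theorem gives convergence to a solution provided that \emph{every} solution satisfies the weak Minty variational inequality. This paper shows that \emph{one} such solution is enough if the sum is polyhedral, as it always is in the RL problem. The iterates then have finite length, they tolerate summable errors, and their best residual after $N$ iterations is $O(1/N)$ instead of the usual $O(1/\sqrt N)$. The constant depends on the operator. The proof builds a Lyapunov function by induction on the dimension, and it also covers relaxed proximal-point and forward-backward-forward iterations. In addition, with or without polyhedrality, the step-size condition is weakened to $\sup_k(\varpi/\eta_k+4\eta_k^2L^2)<1$, where $\varpi$ is the weak Minty modulus. Planar examples show that this condition and the order $1/N$ are sharp, and that ``polyhedral'' cannot be replaced by ``semialgebraic.''
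\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{P}{olicy} evaluation in reinforcement learning (RL) is a fixed-point problem, and it generally has no objective function. Once a sparsity-inducing penalty is added, the problem becomes an inclusion $0\in(A+B)(x)$ whose operator need not be monotone. Neither the descent arguments of non-convex optimization nor the classical theory of monotone splitting then explains why an iteration should settle on one weight vector.

A common substitute for monotonicity is the weak Minty variational inequality (MVI)~\cite{DDJ}. One solution satisfying it keeps suitable iterations bounded and drives their residuals to zero. The iterates may nevertheless drift forever along the other solutions. This paper proves that such drift is impossible for piecewise affine problems.

\subsection{FRBS in sparse RL}

Suzuki and Slavakis~\cite{SS} regularize least-squares temporal-difference (LSTD) learning by the projective minimax concave (PMC) penalty~\cite{PMC}. They solve the resulting inclusion by the forward-reflected-backward splitting (FRBS) method of Malitsky and Tam~\cite{MT}. For hypomonotone $A$ and monotone $L$-Lipschitz $B$, they give two analyses with incompatible step sizes $\eta_k$.

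The first analysis~\cite[Section IV-A]{SS} takes $\sum_k\eta_k<+\infty$ and yields stability and a trajectory of finite length. Its limit need not be a solution: for $A=\Id$ and $B=0$, the limit is $x_0\prod_k(1+\eta_k)^{-1}$. The second analysis~\cite[Theorem 19]{SS} assumes the weak MVI and shows that cluster points are solutions. It gives convergence of the sequence only if all solutions satisfy the weak MVI, which can fail already for two-state RL problems (Remark~\ref{rem:RL}). The question addressed here is the following: \textit{does one weak Minty solution give both finite length and convergence to a solution?}

\subsection{Contributions}

The answer is positive for polyhedral operators. The results below strengthen \cite[Theorem 19]{SS}.
\begin{enumerate}
\item If $A+B$ is polyhedral and has one weak Minty solution $x^*$, then FRBS converges to a solution. The length of the trajectory and the sum of the residual norms are bounded linearly by the initial distance to $x^*$ and the accumulated errors (Theorem~\ref{thm:main}). This is the main result. It applies to the PMC-regularized LSTD problem without any further structural assumption (Corollary~\ref{cor:RL}).

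\item For all operators considered in~\cite{SS}, the step sizes need only satisfy $\sup_k(\varpi/\eta_k+4\eta_k^2L^2)<1$, and they need not be monotone (Theorem~\ref{thm:steps}). The admissible range of the weak Minty modulus $\varpi$ grows by a factor of at least six.

\item The finite-length argument is isolated in a Lyapunov theorem that does not refer to FRBS (Theorem~\ref{thm:lyap}). It gives the same kind of conclusion for relaxed proximal-point and forward-backward-forward methods (Proposition~\ref{prop:HPE}).

\item The step-size condition and the residual order $1/N$ are shown to be sharp, and the main result is shown to fail for semialgebraic operators (Propositions~\ref{prop:sharpstep}--\ref{prop:spiral}).
\end{enumerate}

\subsection{Prior art on weak Minty inclusions}

Residual bounds of order $1/\sqrt N$ under the weak MVI are known for extragradient, optimistic and inexact proximal methods~\cite{DDJ,Pethick,Bohm,CZ,AKW}; see the survey~\cite{TD}. Exact parameter ranges for extragradient and optimistic methods with two step sizes, applied to single-valued equations, are reported in~\cite{Limits}. Several of these methods tolerate a larger $\varpi$ than unmodified FRBS. For FRBS itself, Pesquet and Rold\'an~\cite{PR} prove convergence without monotonicity of $B$, assuming the weak MVI at every zero. Their descent coefficient \cite[(3.8)]{PR}, specialized to FRBS, is positive only if $\varpi/\eta+2\eta L<1$. This forces $\varpi L<1/8$, whereas the present range is $\varpi L<1/(3\sqrt3)$. In the monotone case, Shehu~\cite{Shehu} showed that the bound $\eta L<1/2$ of~\cite{MT} is sharp.

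Evens, Pas, Latafat and Patrinos also obtain convergence of the whole proximal-point sequence by imposing the Minty-type condition on the entire zero set \cite[Theorem 2.4(v)]{Evens}. They derive linear rates from an error bound, which polyhedral operators satisfy by a theorem of Robinson~\cite{Robinson}. Brito, Lara and Yuan \cite[Section 4.4]{BLY} show by a rotation field that one Minty solution does not suffice for convergence in general. Their field satisfies a local error bound. Hence Theorem~\ref{thm:main} cannot be deduced from Robinson's error bound alone.

The closest finite-length results concern products of relaxed projections. G\"unt\"urk and Thao~\cite{GT} treat subspaces, and Bauschke and Tung~\cite{BT} treat polyhedral cones. Those results, and Meshulam's induction on the dimension~\cite{Meshulam}, suggested the inductive strategy used here. In them, each step is a relaxed resolvent step of a monotone operator. In the present setting, only an inequality at a single point is available, and the iteration has memory.

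\subsection{Structure of the manuscript}

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} states the results on FRBS and applies them to RL. The Lyapunov theorem is the subject of Section~\ref{sec:general}, the examples are in Section~\ref{sec:sharp}, and Section~\ref{sec:concl} concludes. Longer proofs appear in the appendices.

\section{Preliminaries}\label{sec:prelim}

The symbols $\N$ and $\R_+$ stand for the nonnegative integers and reals. The space $\HH$ is a real Hilbert space, and products of spaces carry the Hilbertian product norm. For $a\le b$, write $\clip(t,a,b)\coloneqq\min\{\max\{t,a\},b\}$.

\subsection{Background on operators}

For $A\colon\HH\to2^{\HH}$, the graph, the set of zeros and the resolvent are denoted by $\gra A$, $\zer A$ and $J_A\coloneqq(\Id+A)^{-1}$. The operator $A$ is maximally $(-\rho)$-monotone if $A+\rho\Id$ is maximally monotone. In that case, $J_{\eta A}$ is single-valued and everywhere defined whenever $\eta>0$ and $\eta\rho<1$. Every $\rho$-Lipschitz map on $\HH$ is maximally $(-\rho)$-monotone, because continuous monotone maps are maximal \cite[Corollary 20.28]{BC}.

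A point $x^*\in\zer F$ is a \emph{weak Minty solution of $F$ with modulus $\varpi>0$} if
\begin{equation}\label{eq:MVI}
\ip{v}{x-x^*}\ge-\frac{\varpi}{2}\|v\|^2,\qquad\forall(x,v)\in\gra F.
\end{equation}

\subsection{Background on polyhedral sets}

A polyhedron is an intersection of finitely many closed half-spaces of a Euclidean space. It is a polyhedral cone if the half-spaces can be taken to be homogeneous. An operator $F\colon\R^n\to2^{\R^n}$ is \emph{polyhedral} if $\gra F$ is a finite union of polyhedra~\cite{Robinson}. For instance, the sum of a continuous piecewise affine map and $\partial\|\cdot\|_1$ is polyhedral. So is the operator of any affine variational inequality over a polyhedron.

\begin{fact}[{\cite[Theorems 19.3 and 19.7]{Rock}}]\label{fact:poly}
The image of a polyhedron under an affine map is a polyhedron. If $P$ is a nonempty polyhedron, then the closure of $\{tw\mid t\ge0,\ w\in P\}$ is a polyhedral cone.
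\end{fact}

\begin{fact}[{special case of Hoffman's bound~\cite{Hoffman}}]\label{fact:hoffman}
Let $K$ be a polyhedral cone and $f$ a linear functional with $f\ge0$ on $K$. There is $h\ge0$ such that $\dist(w,K\cap\ker f)\le hf(w)$ for all $w\in K$.
\end{fact}

\section{Main Results}\label{sec:main}

\subsection{Problem formulation}

The problem class is that of \cite[Section IV]{SS}.

\begin{problem}\label{prob}
Let $A\colon\HH\to2^{\HH}$ be maximally $(-\rho)$-monotone with $\rho\ge0$, and let $B\colon\HH\to\HH$ be monotone and $L$-Lipschitz with $L>0$. Find a zero of $F\coloneqq A+B$.
\end{problem}

Given $x_{-1},x_0\in\HH$, positive step sizes $(\eta_k)_{k\ge-1}$ and errors $(e_k)_{k\in\N}$ in $\HH$, the FRBS iteration reads
\begin{equation}\label{eq:FRBS}
x_{k+1}\in J_{\eta_kA}\bigl(x_k-\eta_kB(x_k)-b_k+e_k\bigr),\qquad
b_k\coloneqq\eta_{k-1}\bigl(B(x_k)-B(x_{k-1})\bigr).
\end{equation}
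The method of~\cite{MT,SS} has $e_k=0$. The sequence exists and is unique if $\eta_k\rho<1$ for all $k$. The results below hold for every sequence that satisfies \eqref{eq:FRBS}. Each iteration supplies the residual
\begin{equation}\label{eq:res}
v_k\coloneqq\eta_k^{-1}(x_k-x_{k+1}+b_{k+1}-b_k+e_k)\in F(x_{k+1}).
\end{equation}

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[label=\normalfont(\alph*)]
\item $F$ has a weak Minty solution $x^*$ with modulus $\varpi>0$.
\item There is $\theta\in(0,1)$ such that
\begin{equation}\label{eq:step}
\frac{\varpi}{\eta_k}+4\eta_k^2L^2\le1-\theta,\qquad\forall k\in\N.
\end{equation}
\end{enumerate}
\end{assumption}

Such step sizes exist if and only if $\varpi L<1/(3\sqrt3)$, and then $\eta_k\equiv1/(2\sqrt3L)$ is admissible. The initial error is measured by
\[
R_0\coloneqq\|x_0-x^*\|+2\|b_0\|,
\]
which equals $\|x_0-x^*\|$ if $x_{-1}=x_0$.

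\subsection{Convergence analysis: the step-size range}

\begin{theorem}\label{thm:steps}
In Problem~\ref{prob}, let Assumption~\ref{ass} hold, and let $(x_k)$ satisfy \eqref{eq:FRBS} with $e_k\equiv0$.
\begin{enumerate}[label=\normalfont(\roman*)]
\item One has $\|x_k-x^*\|\le\sqrt2R_0$ for all $k\in\N$, and
\[
\sum_{k\in\N}\|x_{k+1}-x_k\|^2\le\frac{2R_0^2}{\theta},\qquad
\sum_{k\in\N}\eta_k^2\|v_k\|^2\le\frac{18R_0^2}{\theta}.
\]
\item Suppose that $\gra F$ is sequentially weak-strong closed, which is automatic if $\dim\HH<+\infty$. Then all weak sequential cluster points of $(x_k)$ are zeros of $F$.
\item If, in addition, every zero of $F$ satisfies \eqref{eq:MVI}, then $(x_k)$ converges weakly to a zero of $F$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:steps}.
\end{IEEEproof}

\begin{remark}
In \cite[Assumption 18]{SS}, the step sizes are nonincreasing and satisfy an inequality that implies $6\varpi/\eta_k+4\eta_k^2L^2\le1-4\theta$. That assumption therefore implies Assumption~\ref{ass}, and it forces $\varpi L<1/(18\sqrt3)$. The closedness hypothesis in (ii) is not listed in \cite[Theorem 19]{SS}. The proof there, however, treats a weakly convergent subsequence as strongly convergent, which is justified only in finite dimension.
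\end{remark}

\subsection{Convergence analysis: finite length from one weak Minty solution}

The next theorem is the main result. It places no Minty-type condition on the zeros other than $x^*$. The zero set may be infinite, non-convex and disconnected.

\begin{theorem}\label{thm:main}
In Problem~\ref{prob}, let $\HH=\R^n$, let $F$ be polyhedral, and let Assumption~\ref{ass} hold. There is a constant $C$, depending only on $F$, $x^*$, $\varpi$, $L$ and $\theta$, such that every sequence satisfying \eqref{eq:FRBS} obeys
\begin{equation}\label{eq:length}
\sum_{k=0}^{N-1}\bigl(\|x_{k+1}-x_k\|+\|v_k\|\bigr)\le C\Bigl(R_0+\sum_{k=0}^{N-1}\|e_k\|\Bigr),\qquad\forall N\ge1.
\end{equation}
Consequently, if $E\coloneqq\sum_{k\in\N}\|e_k\|<+\infty$, then:
\begin{enumerate}[label=\normalfont(\roman*)]
\item $(x_k)$ has finite length and converges to a zero of $F$;
\item $\min_{1\le k\le N}\dist(0,F(x_k))$ is at most $C(R_0+E)/N$, and it is $o(1/N)$ along each such sequence.
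\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}, which relies on Theorem~\ref{thm:lyap} below.
\end{IEEEproof}

\begin{remark}
The constant $C$ comes from a compactness argument and is not explicit. Its dependence on $F$ cannot be removed. Indeed, take $B=0$, $A(x)=\mathrm{i}tx$ on $\mathbb C\cong\R^2$, $x_0=1$ and a constant step $\eta$. Then $\sum_k\|v_k\|=t/(\sqrt{1+\eta^2t^2}-1)$, which is unbounded as $t\downarrow0$. Thus (ii) is a rate for each polyhedral problem, and not a worst-case bound over all of them.
\end{remark}

\subsection{Solving the sparse RL problem}

Let $\bm\Phi,\bm\Phi'\in\R^{m\times n}$ be the feature matrices of the sampled transitions, $\bm g\in\R^m$ the losses, and $\gamma\in(0,1)$ the discount factor. Put $\bm\Omega\coloneqq\bm\Phi^\top(\bm\Phi-\gamma\bm\Phi')$. Let $P_{\mathcal M}$ be the projection onto the span of $q$ leading eigenvectors of $\bm\Phi^\top\bm\Phi$. Let $\mu,\tau>0$ satisfy $\mu/\tau\le\lambda_q$, where $\lambda_q$ is the $q$th largest eigenvalue. With $\Soft_\tau$ denoting soft thresholding, define
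\[
T(\bm w)\coloneqq\bm\Omega\bm w-\bm\Phi^\top\bm g-\mu\tau^{-1}P_{\mathcal M}(\Id-\Soft_\tau)(P_{\mathcal M}\bm w).
\]
By \cite[Section III]{SS}, the PMC-regularized LSTD fixed points are the zeros of $T+\mu\partial\|\cdot\|_1$. It is also shown there that, for $0<\alpha\le(\|\bm\Omega\|_2+\mu/\tau)^{-1}$, the operators
\begin{equation}\label{eq:RL}
A\coloneqq\alpha\mu\partial\|\cdot\|_1-\Id,\qquad B\coloneqq\alpha T+\Id
\end{equation}
fit Problem~\ref{prob} with $\rho=1$ and $L=\alpha(\|\bm\Omega\|_2+\mu/\tau)+1$. Algorithm~1 of~\cite{SS} is iteration \eqref{eq:FRBS} for this pair, with $e_k\equiv0$.

\begin{corollary}\label{cor:RL}
Suppose that the pair \eqref{eq:RL} and the step sizes satisfy Assumption~\ref{ass}. From any initialization, the FRBS iterates are well defined, satisfy \eqref{eq:length}, and converge to a PMC-regularized LSTD fixed point.
\end{corollary}

\begin{IEEEproof}
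Condition \eqref{eq:step} gives $\eta_k<1/(2L)<1=1/\rho$. The map $T$ is continuous and piecewise affine, so $F=\alpha(T+\mu\partial\|\cdot\|_1)$ is polyhedral. Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{remark}\label{rem:RL}
The gap between ``one solution'' and ``every solution'' occurs in this model. Take two absorbing states with $\bm\Phi=\bm\Phi'=\diag(1,\sqrt2)$, $\bm g=(1/2,1/\sqrt2)$, $\gamma=1/2$, $\mu=\tau=1$ and $q=2$. Then $\alpha^{-1}F(\bm w)=F_1(w_1)\times F_2(w_2)$. Both factors are negative on $(-\infty,0)$, and
\[
F_1(0)=[-\tfrac32,\tfrac12],\quad F_2(0)=[-2,0],\quad F_1(t)=\tfrac12|t-1|,\quad F_2(t)=\max\{t-1,0\}\quad(t>0).
\]
Hence $\zer F=\{0,1\}\times[0,1]$, and the origin satisfies \eqref{eq:MVI} for every $\varpi$. No solution $(1,t)$ satisfies \eqref{eq:MVI} for any $\varpi$, as the pair $x=(0,t)$, $v=(\delta,0)$ with small $\delta>0$ shows. Corollary~\ref{cor:RL} covers this instance, whereas \cite[Theorem 19(iii)]{SS} does not.
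\end{remark}

\section{A General Lyapunov Theorem for Polyhedral Inclusions}\label{sec:general}

Let $X$ be a Euclidean space, possibly $\{0\}$. A \emph{conic Minty set} is a nonempty finite union $\GG\subset X\times X$ of polyhedral cones such that $\ip{y}{v}\ge0$ for all $(y,v)\in\GG$. A \emph{state} is a pair $\xi=(z,r)\in X\times\R_+$. The scalar $r$ records the size of the memory of an algorithm.

\begin{definition}\label{def:step}
Let $M\ge1$. A $(\GG,M)$-step of size $s\ge0$ and defect $\varepsilon\ge0$ leads from $\xi=(z,r)$ to $\xi^+=(z^+,r^+)$ if there are $y,v\in X$ and $\eta\in[1/M,M]$ such that
\begin{gather}
z^+=z-\eta v,\qquad\dist((y,v),\GG)\le\varepsilon,\tag{S1}\label{S1}\\
\max\{\|z-y\|,\|v\|,r,r^+\}\le Ms,\tag{S2}\label{S2}\\
(r^+)^2-r^2+s^2\le2\eta\ip{v}{z-y}-\eta^2\|v\|^2+\varepsilon s.\tag{S3}\label{S3}
\end{gather}
\end{definition}

A step with zero defect decreases $\|\xi\|^2$ by at least $s^2$, which gives only square summability of the sizes. The following theorem provides a function that decreases by $s$ itself.

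\begin{theorem}\label{thm:lyap}
For every conic Minty set $\GG$ and every $M\ge1$, there are $V\colon X\times\R_+\to\R_+$ and $C_*\ge1$ such that $\|\xi\|\le V(\xi)\le C_*\|\xi\|$ for all states $\xi$, and
\begin{equation}\label{eq:lyap}
V(\xi^+)\le V(\xi)-s+C_*\varepsilon
\end{equation}
for every $(\GG,M)$-step from $\xi$ to $\xi^+$ of size $s$ and defect $\varepsilon$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:lyap}.
\end{IEEEproof}

The idea is as follows. Near a ray $\R_+p$, the Minty inequality forces $\ip{v}{p}\ge0$, so the coordinate $\ip{z}{p}$ can only decrease. The remaining coordinates perform a step of the same type in $p^\perp$, with a defect proportional to $\ip{v}{p}$. That defect is paid for by the decrease of $\ip{z}{p}$. For this reason, defects are needed in the induction even when the algorithm is exact.

Theorem~\ref{thm:lyap} also applies to a relaxed form of the hybrid proximal-extragradient scheme of Solodov and Svaiter~\cite{HPE}.

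\begin{proposition}\label{prop:HPE}
Let $F\colon\R^n\to2^{\R^n}$ be polyhedral, with a weak Minty solution $x^*$ of modulus $\varpi$. Let $\sigma\in[0,1)$ and $\nu,\eta>0$ satisfy $\eta+\varpi<2\nu/(1+\sigma)$. There is a constant $C$ with the following property. If
\[
v_k\in F(x_k),\qquad\|\nu v_k+x_k-z_k\|\le\sigma\|x_k-z_k\|,\qquad z_{k+1}=z_k-\eta v_k
\]
for all $k\in\N$, then $\sum_k\|v_k\|\le C\|z_0-x^*\|$, and $(z_k)$ and $(x_k)$ converge to the same zero of $F$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The case $\sigma=0$ is the relaxed proximal-point method. The choice $x_k\in J_{\nu A}(z_k-\nu B(z_k))$ and $v_k=\nu^{-1}(z_k-x_k)+B(x_k)-B(z_k)$, with $\sigma=\nu L<1$, is the relaxed forward-backward-forward method studied in~\cite{Pethick}. Suitable parameters exist for it whenever $\varpi L<1$.

\section{Sharpness}\label{sec:sharp}

In this section, $\HH=\R^2$, $e_k\equiv0$ and $x_{-1}=x_0$. The three propositions are proved in Appendix~\ref{app:sharp}. The first shows that \eqref{eq:step} is the weakest possible condition on a constant step in terms of $(\eta,L,\varpi)$. At $\eta L=1/2$, its example reduces to that of~\cite{Shehu}.

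\begin{proposition}\label{prop:sharpstep}
Let $\eta,L,\varpi>0$ satisfy $\varpi/\eta+4\eta^2L^2\ge1$. There is a linear instance of Problem~\ref{prob} such that $\Id+\eta A$ is invertible, the origin is the only zero of $F$ and satisfies \eqref{eq:MVI}, and FRBS with $\eta_k\equiv\eta$ fails to converge for every $x_0\ne0$.
\end{proposition}

This does not exclude better conditions that also involve $\rho$. At the optimal step $\eta=1/(2\sqrt3L)$, the example has $\eta\rho=3/4$.

The next two examples have $B=0$, a $1$-Lipschitz map $A$ with $A(0)=0$, and $\ip{A(x)}{x}\ge0$ for all $x$. Since $L$ and $\varpi$ can then be taken arbitrarily small, every constant step $\eta\in(0,1)$ satisfies Assumption~\ref{ass} with $x^*=0$.

\begin{proposition}\label{prop:sharprate}
Let $B=0$, and let $A(t_1,t_2)\coloneqq(\clip(t_1,-|t_2|,|t_2|),0)$, which is polyhedral. Let $\eta_k\equiv\eta\in(0,1)$. For every $N\ge1$, there is $x_0$ with $\|x_0\|\le2$ and $\min_{1\le k\le N}\|F(x_k)\|=1/(2N)$.
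\end{proposition}

The last example is a truncated variant of the rotation field in \cite[Example 4.15]{BLY}.

\begin{proposition}\label{prop:spiral}
Identify $\R^2$ with $\mathbb C$, fix an integer $m\ge1$, and let $B=0$ and
\[
A(x)\coloneqq\frac{\mathrm i}{2m+1}\clip(|x|-1,0,1)^m\,x,
\]
which is semialgebraic. Let $1<|x_0|\le2$. For every choice of $(\eta_k)\subset(0,1)$, the iterates do not converge to a zero of $F$. Moreover, there is $c>0$ such that $|F(x_k)|\ge c\,k^{-m/(2m-1)}$ for all $k\ge1$.
\end{proposition}

As $m$ grows, the exponent tends to $1/2$. Without polyhedrality, therefore, no exponent larger than the value $1/2$ implied by Theorem~\ref{thm:steps} is valid, even with a constant that depends on the problem.

\section{Conclusions}\label{sec:concl}

For polyhedral inclusions, one weak Minty solution makes unmodified FRBS converge to a solution along a trajectory of finite length, throughout a sharp range of step sizes. The finite length of the first analysis in~\cite{SS} and the exactness of the second are thus obtained together, in a class that contains their RL problem.

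The existence of one weak Minty solution with $\varpi L<1/(3\sqrt3)$ remains a hypothesis, and it is not claimed for every RL data set. Characterizing the data that satisfy it, and bounding $C$ explicitly in terms of those data, are left open.

\appendices

\section{Proof of Theorem~\ref{thm:steps}}\label{app:steps}

The errors $e_k$ are arbitrary in the following lemma. For $k\in\N$, define
\begin{gather*}
d_k\coloneqq x_{k+1}-x_k,\qquad u_k\coloneqq b_{k+1}-b_k-d_k=\eta_kv_k-e_k,\\
z_k\coloneqq x_k-b_k-x^*,\qquad y_k\coloneqq x_{k+1}-x^*+\frac{\varpi}{2\eta_k}u_k,\qquad\xi_k\coloneqq(z_k,\|b_k\|).
\end{gather*}
The shift $x_k-b_k$ is the usual auxiliary variable of optimistic methods. These definitions give
\begin{equation}\label{eq:zy}
z_{k+1}=z_k-u_k,\qquad z_k-y_k=\Bigl(1-\frac{\varpi}{2\eta_k}\Bigr)u_k-b_{k+1},\qquad\|\xi_0\|\le R_0.
\end{equation}
Note also that \eqref{eq:step} implies $\varpi<\eta_k<1/(2L)$.

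\begin{lemma}\label{lem:identity}
Let $c\coloneqq\sqrt{2/\theta}$. For each $k\in\N$, there is $s_k\ge0$ such that
\begin{gather}
\|b_{k+1}\|^2-\|b_k\|^2+s_k^2=2\ip{u_k}{z_k-y_k}-\|u_k\|^2,\label{eq:diss}\\
\|d_k\|\le cs_k,\qquad\|u_k\|\le3cs_k,\qquad\max\{\|b_k\|,\|b_{k+1}\|,\|z_k-y_k\|\}\le5cs_k.\label{eq:sizes}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Write $d,u,b,b_+$ for $d_k,u_k,b_k,b_{k+1}$, and put $\kappa\coloneqq1-\varpi/\eta_k\in(0,1)$. By \eqref{eq:zy}, equation \eqref{eq:diss} says that $s_k^2$ equals
\[
Q\coloneqq\kappa\|u\|^2-2\ip{u}{b_+}+\|b\|^2-\|b_+\|^2.
\]
Substituting $b=b_+-d-u$ and completing the square in $u$ gives
\begin{align*}
Q&=(1+\kappa)\|u\|^2+2\ip{u}{d-2b_+}+\|d\|^2-2\ip{b_+}{d}\\
&=(1+\kappa)\Bigl\|u+\frac{d-2b_+}{1+\kappa}\Bigr\|^2+\frac{\kappa\|d\|^2-4\|b_+\|^2+2(1-\kappa)\ip{b_+}{d}}{1+\kappa}.
\end{align*}
Since $B$ is monotone and $L$-Lipschitz, $\ip{b_+}{d}\ge0$ and $\|b_+\|\le\eta_kL\|d\|\le\|d\|/2$. By \eqref{eq:step}, $\kappa-4\eta_k^2L^2\ge\theta$. Therefore
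\[
Q\ge\Bigl\|u+\frac{d-2b_+}{1+\kappa}\Bigr\|^2+\frac\theta2\|d\|^2.
\]
Set $s_k\coloneqq\sqrt Q$. Then $\|d\|\le cs_k$, $\|b_+\|\le cs_k/2$ and $\|u\|\le s_k+2\|d\|\le3cs_k$. The remaining bounds follow from $b=b_+-d-u$ and \eqref{eq:zy}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:steps}]
(i) Here $u_k=\eta_kv_k$, so \eqref{eq:MVI} and \eqref{eq:res} give $\ip{u_k}{y_k}\ge0$. Expanding $\|z_k-u_k\|^2$ and adding \eqref{eq:diss} yields
\begin{equation}\label{eq:fejer}
\|\xi_{k+1}\|^2+s_k^2=\|\xi_k\|^2-2\ip{u_k}{y_k}\le\|\xi_k\|^2.
\end{equation}
Hence $\|x_k-x^*\|\le\|z_k\|+\|b_k\|\le\sqrt2R_0$ and $\sum_ks_k^2\le R_0^2$. The two sums are now bounded by means of \eqref{eq:sizes}.

(ii) Since $\eta_k>\varpi$, part (i) gives $v_k\to0$. The claim follows from \eqref{eq:res} and closedness. In finite dimension, $\gra F$ is closed because $A+\rho\Id$ has a closed graph and $B-\rho\Id$ is continuous.

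(iii) By \eqref{eq:fejer} and $b_k\to0$, the sequence $(\|x_k-x^*\|)$ converges for every $x^*\in\zer F$. Together with (ii), these are the hypotheses of Opial's lemma \cite[Lemma 2.47]{BC}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lyap}}\label{app:lyap}

For a given step, $(y',v')$ denotes a point of the closed set $\GG$ within distance $\varepsilon$ of $(y,v)$.

\begin{lemma}\label{lem:norm}
Every $(\GG,M)$-step satisfies
\begin{equation}\label{eq:norm}
\|\xi^+\|^2+\tfrac12s^2\le(\|\xi\|+4M^2\varepsilon)^2,\qquad\|\xi^+-\xi\|\le2M^2s.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Expanding $\|z-\eta v\|^2$ and adding \eqref{S3} gives $\|\xi^+\|^2+s^2\le\|\xi\|^2-2\eta\ip{v}{y}+\varepsilon s$. By $\ip{v'}{y'}\ge0$ and \eqref{S2},
\[
\ip{v}{y}=\ip{v'}{y'}+\ip{v-v'}{y}+\ip{v'}{y-y'}\ge-\varepsilon(\|\xi\|+2Ms+\varepsilon).
\]
Thus $\|\xi^+\|^2+s^2\le\|\xi\|^2+2M\varepsilon\|\xi\|+5M^2\varepsilon s+2M\varepsilon^2$. The first claim follows from $5M^2\varepsilon s\le s^2/2+25M^4\varepsilon^2/2$. For the second, $\|\xi^+-\xi\|\le\eta\|v\|+|r^+-r|\le M^2s+Ms$.
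\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lyap}]
The argument is an induction on $\dim X$. Suppose that the theorem holds in all spaces of smaller dimension. If $X=\{0\}$, there is no unit vector, Parts~1 and~2 are void, and Parts~3--5 prove the base case.

Write $\GG=\bigcup_iK_i$ with finitely many polyhedral cones $K_i$. Enlarging $\GG$ only enlarges the family of steps, so it may be assumed that $X\times\{0\}$ is one of these cones.

\smallskip\noindent\textbf{Part 1: Reduction of the dimension near a ray.}
Fix a unit vector $p\in X$. Let $\Pi$ be the orthogonal projection onto $p^\perp$, and write $\Pi\xi\coloneqq(\Pi z,r)$. The index set $I_p\coloneqq\{i\mid(p,0)\in K_i\}$ is nonempty.

If $i\in I_p$ and $(y,v)\in K_i$, then $(y+tp,v)\in K_i$ for all $t\ge0$. Hence $\ip{y}{v}+t\ip{p}{v}\ge0$ for all $t\ge0$, and so $\ip{p}{v}\ge0$. Put $K_i'\coloneqq\{(y,v)\in K_i\mid\ip{p}{v}=0\}$. By Fact~\ref{fact:hoffman}, there is $h_p\ge0$ such that
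\begin{equation}\label{eq:hoff}
\dist((y,v),K_i')\le h_p\ip{p}{v},\qquad\forall i\in I_p,\ \forall(y,v)\in K_i.
\end{equation}
On $K_i'$, one has $\ip{\Pi y}{\Pi v}=\ip{y}{v}\ge0$. By Fact~\ref{fact:poly}, the set
\[
\GG_p\coloneqq\bigcup_{i\in I_p}\{(\Pi y,\Pi v)\mid(y,v)\in K_i'\}
\]
is therefore a conic Minty set for the space $p^\perp$. Let $V_p$ and $C_p\ge1$ be the function and the constant given by the induction hypothesis for $(\GG_p,M)$. Define
\[
\Gamma_p\coloneqq MC_p(1+h_p+2M^2),\qquad U_p(\xi)\coloneqq V_p(\Pi\xi)+\Gamma_p\ip{z}{p},\qquad
\psi_p(\xi)\coloneqq\Bigl\|\frac{\xi}{\|\xi\|}-(p,0)\Bigr\|\quad(\xi\ne0).
\]
Choose $a_p\in(0,1/(2\Gamma_p)]$ such that $(2M+1)a_p<\dist((p,0),K_i)$ for all $i\notin I_p$. The claim of this part is that every step with $\xi\ne0$, $\psi_p(\xi)\le a_p$ and $s+\varepsilon\le a_p\|\xi\|$ satisfies
\begin{equation}\label{eq:local}
U_p(\xi^+)\le U_p(\xi)-s+2M\Gamma_p\varepsilon.
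\end{equation}

For such a step,
\[
\bigl\|(y',v')-\|\xi\|(p,0)\bigr\|\le\varepsilon+\|y-z\|+\|v\|+\bigl\|z-\|\xi\|p\bigr\|\le(2M+1)a_p\|\xi\|.
\]
Since each $K_i$ is a cone, $(y',v')\in K_i$ for some $i\in I_p$. Put $t\coloneqq\ip{p}{v'}\ge0$, so that $|\ip{p}{v}-t|\le\varepsilon$. By \eqref{eq:hoff}, the distance from $(\Pi y,\Pi v)$ to $\GG_p$ is at most $\varepsilon+h_pt$. Replacing $z,y,v$ by their projections preserves \eqref{S2}. It lowers the right-hand side of \eqref{S3} by
\[
2\eta\ip{v}{p}\ip{z-y}{p}-\eta^2\ip{v}{p}^2\le2M^2(t+\varepsilon)s.
\]
Consequently, there is a $(\GG_p,M)$-step from $\Pi\xi$ to $\Pi\xi^+$ with the same size $s$ and with defect
\[
\varepsilon'\coloneqq(1+h_p+2M^2)(t+\varepsilon).
\]
Moreover, $\ip{z-z^+}{p}=\eta\ip{v}{p}\ge t/M-M\varepsilon$, which gives $t+\varepsilon\le M(\ip{z-z^+}{p}+2M\varepsilon)$. The induction hypothesis now yields
\[
V_p(\Pi\xi^+)\le V_p(\Pi\xi)-s+C_p\varepsilon'\le V_p(\Pi\xi)-s+\Gamma_p\bigl(\ip{z-z^+}{p}+2M\varepsilon\bigr),
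\]
which is \eqref{eq:local}.

\smallskip\noindent\textbf{Part 2: Linear growth away from the ray.}
Let $\chi_p\coloneqq4/a_p\ge1$ and $W_p(\xi)\coloneqq\chi_p(U_p(\xi)-\Gamma_p\|\xi\|)$. For $\xi\ne0$ and $\psi\coloneqq\psi_p(\xi)$, one has
\[
\|\xi\|-\ip{z}{p}=\tfrac12\psi^2\|\xi\|,\qquad\|\Pi\xi\|=\psi\sqrt{1-\psi^2/4}\,\|\xi\|.
\]
If $\psi\le a_p$, then $\frac34\psi\|\xi\|\le V_p(\Pi\xi)\le C_p\psi\|\xi\|$ and $\Gamma_p\psi^2/2\le\psi/4$. Hence
\begin{equation}\label{eq:growth}
\frac{2\psi_p(\xi)}{a_p}\|\xi\|\le W_p(\xi)\le\frac{4C_p\psi_p(\xi)}{a_p}\|\xi\|\qquad\text{whenever }\psi_p(\xi)\le a_p.
\end{equation}

\smallskip\noindent\textbf{Part 3: Definition of $V$.}
In the compact set of unit states, the relatively open sets $O_p\coloneqq\{\xi\mid\psi_p(\xi)<a_p/(4C_p)\}$ cover the compact subset on which $r=0$. Select a finite subcover $(O_p)_{p\in\mathcal P}$. The unit states outside its union form a compact set on which $r>0$. Thus there is $\delta_0>0$ such that every unit state with $r<\delta_0$ lies in some $O_p$ with $p\in\mathcal P$. For $X=\{0\}$, take $\mathcal P=\emptyset$ and $\delta_0=1$.

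Define $W(0)\coloneqq0$ and, for $\xi\ne0$,
\begin{equation}\label{eq:W}
W(\xi)\coloneqq\min\bigl(\{\|\xi\|\}\cup\{W_p(\xi)\mid p\in\mathcal P,\ \psi_p(\xi)\le a_p\}\bigr).
\end{equation}
By \eqref{eq:growth}, $0\le W(\xi)\le\|\xi\|$. Choose $\delta>0$, and then $D$ and $\Lambda$, such that
\[
\delta\le\frac{\delta_0}{M},\qquad D\coloneqq\frac1\delta+4M^2,\qquad\Lambda\ge4D(D+1),
\]
and such that $\delta\le a_p/(8M^2)$ and $\Lambda\ge\chi_p\Gamma_p$ for all $p\in\mathcal P$. Set
\[
V(\xi)\coloneqq\Lambda\|\xi\|+W(\xi),\qquad C_*\coloneqq6M^2\Lambda.
\]
Then $\|\xi\|\le V(\xi)\le C_*\|\xi\|$. It remains to check \eqref{eq:lyap}.

\smallskip\noindent\textbf{Part 4: Steps with $s+\varepsilon<\delta\|\xi\|$.}
Here $\xi\ne0$ and $r\le Ms<\delta_0\|\xi\|$. In particular, this case does not occur if $X=\{0\}$. The state $\xi/\|\xi\|$ lies in one of the sets of the subcover. By the upper bound in \eqref{eq:growth}, the corresponding term in \eqref{eq:W} is at most $\|\xi\|$. The minimum in \eqref{eq:W} is therefore attained at some $p\in\mathcal P$:
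\[
\psi_p(\xi)\le a_p,\qquad W(\xi)=W_p(\xi)\le\|\xi\|.
\]
The lower bound in \eqref{eq:growth} then gives $\psi_p(\xi)\le a_p/2$. By \eqref{eq:norm}, $\|\xi^+-\xi\|\le a_p\|\xi\|/4$. Thus $\xi^+\ne0$ and
\[
\psi_p(\xi^+)\le\psi_p(\xi)+\frac{2\|\xi^+-\xi\|}{\|\xi\|}\le a_p.
\]
It follows that $W(\xi^+)\le W_p(\xi^+)$. Using \eqref{eq:norm} and \eqref{eq:local},
\begin{align*}
V(\xi^+)-V(\xi)&\le(\Lambda-\chi_p\Gamma_p)(\|\xi^+\|-\|\xi\|)+\chi_p\bigl(U_p(\xi^+)-U_p(\xi)\bigr)\\
&\le4M^2\Lambda\varepsilon-s+2M\Lambda\varepsilon\le-s+C_*\varepsilon.
\end{align*}

\smallskip\noindent\textbf{Part 5: Steps with $s+\varepsilon\ge\delta\|\xi\|$.}
Put $R\coloneqq\|\xi\|+4M^2\varepsilon$, so that $R\le D(s+\varepsilon)$. If $R=0$, then \eqref{eq:norm} gives $\xi^+=0$ and $s=0$, and \eqref{eq:lyap} holds. Otherwise, \eqref{eq:norm} and $s^2\ge(s-\varepsilon)(s+\varepsilon)$ give
\[
\|\xi^+\|\le R-\frac{s^2}{4R}\le R-\frac{s-\varepsilon}{4D}.
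\]
In addition, $W(\xi^+)-W(\xi)\le\|\xi^+\|\le R\le D(s+\varepsilon)$. Hence
\[
V(\xi^+)-V(\xi)\le-\Bigl(\frac{\Lambda}{4D}-D\Bigr)s+\Bigl(4M^2\Lambda+\frac{\Lambda}{4D}+D\Bigr)\varepsilon\le-s+C_*\varepsilon.
\]
This completes the induction.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:HPE}}\label{app:main}

By Fact~\ref{fact:poly}, the set
\[
\GG_0\coloneqq\bigl\{(x-x^*+\tfrac{\varpi}{2}v,\ v)\bigm|(x,v)\in\gra F\bigr\}
\]
is a finite union of nonempty polyhedra. By \eqref{eq:MVI}, $\ip{y}{v}\ge0$ for all $(y,v)\in\GG_0$. This inequality is preserved under multiplication of $(y,v)$ by a nonnegative scalar and under limits. Replacing each polyhedron by its closed conical hull therefore gives, again by Fact~\ref{fact:poly}, a conic Minty set $\GG\supset\GG_0$. It depends only on $F$, $x^*$ and $\varpi$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
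Use the notation of Appendix~\ref{app:steps}, and set
\[
M\coloneqq\max\{5c,\ 3c/\varpi,\ 1/(2L)\},\qquad\varepsilon_k\coloneqq(1/2+1/\varpi)\|e_k\|.
\]
Then $\eta_k\in[1/M,M]$. By \eqref{eq:res},
\[
\Bigl(y_k,\frac{u_k}{\eta_k}\Bigr)+\Bigl(\frac{\varpi e_k}{2\eta_k},\frac{e_k}{\eta_k}\Bigr)\in\GG_0,
\]
and the second summand has norm at most $\varepsilon_k$. Take $y=y_k$, $v=u_k/\eta_k$ and $\eta=\eta_k$ in Definition~\ref{def:step}. Then \eqref{S1}, \eqref{S2} and \eqref{S3} follow from \eqref{eq:zy}, \eqref{eq:sizes} and \eqref{eq:diss}, respectively. So a $(\GG,M)$-step of size $s_k$ and defect $\varepsilon_k$ leads from $\xi_k$ to $\xi_{k+1}$. Summing \eqref{eq:lyap} gives
\[
\sum_{k=0}^{N-1}s_k\le C_*\Bigl(R_0+\sum_{k=0}^{N-1}\varepsilon_k\Bigr).
\]
Since $\|d_k\|+\|v_k\|\le2Ms_k+\|e_k\|/\varpi$, inequality \eqref{eq:length} follows.

If $E<+\infty$, then $(x_k)$ is a Cauchy sequence and $v_k\to0$. The limit is a zero because $\gra F$ is closed, which proves (i). For (ii), note that $\dist(0,F(x_{k+1}))\le\|v_k\|$. The first bound follows by comparing a minimum with a mean. The second follows from $N\min_{k<N}\|v_k\|\le2\sum_{k\ge\lfloor N/2\rfloor}\|v_k\|\to0$.
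\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:HPE}]
The relative-error condition gives $(1-\sigma)\|z_k-x_k\|\le\nu\|v_k\|\le(1+\sigma)\|z_k-x_k\|$. Squaring that condition then yields
\[
2\nu\ip{v_k}{z_k-x_k}\ge\nu^2\|v_k\|^2+(1-\sigma^2)\|z_k-x_k\|^2\ge\frac{2\nu^2}{1+\sigma}\|v_k\|^2.
\]
Let $y_k\coloneqq x_k-x^*+\varpi v_k/2$. Then $(y_k,v_k)\in\GG$, and
\[
2\eta\ip{v_k}{z_k-x^*-y_k}-\eta^2\|v_k\|^2\ge c_0^2\|v_k\|^2,\qquad c_0\coloneqq\Bigl[\eta\Bigl(\frac{2\nu}{1+\sigma}-\varpi-\eta\Bigr)\Bigr]^{1/2}>0.
\]
Also, $\|z_k-x^*-y_k\|\le(\nu/(1-\sigma)+\varpi/2)\|v_k\|$. For a sufficiently large $M$ depending only on $\sigma,\nu,\eta,\varpi$, consecutive states $(z_k-x^*,0)$ are thus joined by $(\GG,M)$-steps of size $c_0\|v_k\|$ and defect $0$. Theorem~\ref{thm:lyap} gives $c_0\sum_k\|v_k\|\le C_*\|z_0-x^*\|$. Hence $(z_k)$ converges, $x_k-z_k\to0$, and the common limit is a zero because $\gra F$ is closed.
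\end{IEEEproof}

\section{Proofs of Propositions~\ref{prop:sharpstep}--\ref{prop:spiral}}\label{app:sharp}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sharpstep}]
Identify $\R^2$ with $\mathbb C$. Put $\ell\coloneqq\min\{\eta L,1/2\}$, $\omega\coloneqq1+2\mathrm i\ell$ and $f\coloneqq-2/\omega^2$. Define
\[
\eta B(x)\coloneqq\mathrm i\ell x,\qquad\eta A(x)\coloneqq(f-\mathrm i\ell)x.
\]
Then $B$ is monotone and $L$-Lipschitz, and $A$ is maximally $(-\rho)$-monotone with $\eta\rho=2(1-4\ell^2)/(1+4\ell^2)^2$. The only zero of $F$ is $0$. The hypothesis gives $\eta(1-4\ell^2)\le\varpi$, so
\[
\ip{F(x)}{x}=\operatorname{Re}(\eta/f)\,|F(x)|^2=-\frac{\eta(1-4\ell^2)}{2}|F(x)|^2\ge-\frac\varpi2|F(x)|^2.
\]
The operator $\Id+\eta A$ is invertible because $\omega^2(1+f-\mathrm i\ell)=-1+\mathrm i(3\ell+4\ell^3)\ne0$. FRBS becomes the recurrence
\[
(1+f-\mathrm i\ell)x_{k+1}=(1-2\mathrm i\ell)x_k+\mathrm i\ell x_{k-1}.
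\]
A number $\zeta\ne0$ is a characteristic root if and only if $u\coloneqq1-1/\zeta$ satisfies $f=-u+\mathrm i\ell u^2$. This equation holds for $u=2/\omega$, that is, for $\zeta=-\omega/\bar\omega$, which has modulus one. Since $f\ne0$, neither $\zeta$ nor the other root $\zeta'$ equals $1$. Therefore $x_k-\zeta'x_{k-1}=\zeta^k(1-\zeta')x_0$ does not converge, and neither does $(x_k)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sharprate}]
The map $A$ is continuous and piecewise linear, and each piece has norm one. So $A$ is $1$-Lipschitz and $J_{\eta A}$ is single-valued. Start at $x_0=(1,1/(2N))$. For $0\le k\le N$, the points $x_k=(1-k\eta/(2N),1/(2N))$ have first coordinate at least $1/2$, so $A(x_k)=(1/(2N),0)$. They satisfy $x_k=x_{k+1}+\eta A(x_{k+1})$ for $k<N$, and hence they are the iterates.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:spiral}]
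Write $A(x)=\mathrm i\varphi(|x|)x$. Since $\varphi(t)+t\varphi'(t)\le1$ for $t\notin\{1,2\}$, the map $A$ is $1$-Lipschitz. Its zero set is the closed unit disc. The iteration is
\[
x_k=(1+\mathrm ia_k)x_{k+1},\qquad a_k\coloneqq\eta_k\varphi(|x_{k+1}|).
\]
Put $\delta_k\coloneqq|x_k|-1$. If $\delta_{k+1}\le0$, then $a_k=0$ and $x_k=x_{k+1}$. By induction, therefore, $0<\delta_{k+1}\le\delta_k\le1$. Furthermore,
\begin{equation}\label{eq:spiral}
0<a_k\le\delta_{k+1}^m,\qquad\delta_k-\delta_{k+1}=|x_{k+1}|\Bigl(\sqrt{1+a_k^2}-1\Bigr)\le a_k^2.
\end{equation}

Suppose that $(x_k)$ converges to a zero. Then $\delta_k\to0$ and $a_k\to0$. By \eqref{eq:spiral}, $\delta_k\le(1+a_k)\delta_{k+1}$, which forces $\sum_ka_k=+\infty$. At step $k$, the argument of the iterate decreases by $\arctan a_k$. These decrements tend to zero and have an infinite sum. Every point of the unit circle is thus a cluster point, a contradiction.

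Finally, \eqref{eq:spiral} and the mean value theorem give
\[
\delta_{k+1}^{1-2m}-\delta_k^{1-2m}\le(2m-1)\delta_{k+1}^{-2m}a_k^2\le2m-1.
\]
Hence $|F(x_k)|\ge\delta_k^m/(2m+1)\ge(2m+1)^{-1}\bigl(\delta_0^{1-2m}+(2m-1)k\bigr)^{-m/(2m-1)}$.
\end{IEEEproof}

\end{document}
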